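# The Four-Thirds Conjecture for Planar Cycle Cut Solutions of the Held-Karp Heuristic

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal tour of a metric Traveling Salesman Problem (TSP) is conjectured to cost at most 4/3 times the Held-Karp bound. Williamson showed that Euclidean instances in the plane have planar Held-Karp solutions, and suggested that planarity might lead to tight bounds. We obtain two such bounds.

First, we prove the conjecture whenever the linear program has an optimal solution that is both planar and a *cycle cut* solution, meaning that the node set can be split recursively into two tight sets. The entries of the solution are unrestricted, and the constant 4/3 is best possible. This settles the planar case of a question of Jin, Klein and Williamson, who proved the bound for half-integral cycle cut solutions. It covers every planar extreme point with the largest possible number, $2n-3$, of non-zero entries. For cities in the plane with no three collinear, the planarity hypothesis holds automatically.

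Second, for every planar half-integral solution, cycle cut or not, we find a tour that pays 4/3 on the edges of value 1 and 3/2 on the edges of value 1/2. The first of these factors is best possible. This proof uses the Four Color Theorem.

We do not prove the conjecture for all planar solutions.

# Chapter 1. Introduction

## 1.1 General Background

An instance of the metric TSP consists of $n\ge 3$ cities and non-negative symmetric costs that obey the triangle inequality. We write $\mathcal{OPT}$ for the cost of a cheapest tour and $\mathcal W$ for the lower bound of Held and Karp [10]. Wolsey [20] proved that $\mathcal{OPT}\le\frac32\mathcal W$; see also [17]. The *four-thirds conjecture* [19, 6] asserts that $\mathcal{OPT}\le\frac43\mathcal W$.

The best published bound is $\frac32-10^{-34}$, by work of Karlin, Klein and Oveis Gharan [13] and Gurvits, Klein and Leake [8]. We know of no better bound for points in the Euclidean plane, where the ratio can also approach 4/3 [11].

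More is known when the linear program behind $\mathcal W$ has a solution of a special form. For half-integral solutions, Gupta et al. [7] obtain 1.4983. The value 4/3 has been reached for

- half-integral triangle points, by Boyd and Carr [2];
- half-integral cycle cut solutions, by Jin, Klein and Williamson [12];
- half-integral solutions with short trail decompositions, by Bhattacharjee [1];
- solutions with at most $n+6$ non-zero entries, by Villa et al. [18].

Each of these results needs either half-integrality or a very sparse solution. Jin, Klein and Williamson ask whether their theorem remains true without half-integrality.

Our starting point is Section 2.1 of Williamson's thesis [19]. It shows that Euclidean instances have optimal solutions with planar support, and proposes planarity as a route to tight bounds. We follow that route.

## 1.2 The Held-Karp Heuristic

Let $V$ be the set of cities, which we also call nodes. Let $\delta(S)$ be the set of edges with exactly one end in $S$, and write $x(K)=\sum_{e\in K}x_e$. The value $\mathcal W$ is the optimum of the *Subtour LP*:

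$$
\begin{array}{lll}
\text{minimize} & c\cdot x & \\
\text{subject to:} & x(\delta(v))=2, & v\in V,\\
& x(\delta(S))\ge 2, & \emptyset\ne S\subsetneq V,\\
& x\ge 0. &
\end{array}\tag{1.1}
$$

These constraints imply $x_e\le1$. A *solution* is any feasible $x$, and its *support* is the graph of edges with $x_e>0$. A solution is *planar* if its support is planar, and *half-integral* if $2x$ is integral. A set $S$ is *tight* if $x(\delta(S))=2$.

Fix a root $r\in V$. A *hierarchy* is a laminar family of tight subsets of $V-r$ that includes $V-r$ and each of its singletons. The *children* of a member $S$ are the maximal members properly contained in it, and $E_S$ denotes the set of support edges joining different children of $S$. The sets $E_S$, together with $\delta(r)$, partition the support. A member is *binary* if it has two children.

We call $x$ a *cycle cut solution* if, for some root, it has a hierarchy whose non-singleton members are all binary. Such a hierarchy is also called binary. Section 2.1 shows that this definition includes that of [12].

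A *walk multigraph* is a connected multigraph on $V$ in which every degree is even. Shortcutting an Euler circuit turns it into a tour of no greater cost.

Chapter 3 contains our main result. For every planar cycle cut solution $x$, there is a random walk multigraph that uses each edge $e$ at most $\frac43x_e$ times in expectation. As in [12], we work down the hierarchy while maintaining a distribution on each tight cut. Without half-integrality a cut may have many edges, of any values, and it is not clear what distribution to maintain. Planarity lets us regard the cut as a circle. We exhibit one distribution on the circle that reproduces itself exactly, however the cut is split.

Chapter 4 treats planar half-integral solutions with an arbitrary hierarchy. We obtain the factor 4/3 on $E_S$ for every binary $S$, and 3/2 on the remaining sets $E_S$. In particular, we can pay 4/3 on all edges of value 1. The closest earlier result is that of Haddadan and Newman [9]. For half-integral solutions whose fractional edges form a 2-factor, planar or not, they pay $\frac32-\frac1{20}$ on the edges of value 1 and $\frac32$ on the rest.

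Two other ingredients come from earlier work. Treating the cuts of a planar TSP solution as cycles of the dual graph appears in Oveis Gharan and Saberi [15]. The aim of using an edge an odd number of times with probability 2/3 underlies the 4/3 bound of Monma, Munson and Pulleyblank [14]. To our knowledge, the distribution of Section 3.2 and the pair of colorings of Section 4.2 are new.

# Chapter 2. Structure of Solutions

## 2.1 Tight Sets

We begin with a standard fact about tight sets.

**Lemma 2.1.1** *If $S$ is tight, then $S$ and $V-S$ both induce connected subgraphs of the support.*

**Proof:** If $S$ were the disjoint union of non-empty sets $S'$ and $S''$ with no support edge between them, then $x(\delta(S))=x(\delta(S'))+x(\delta(S''))\ge4$. The same argument applies to $V-S$. ∎

The next lemma gives two sources of cycle cut solutions. Condition (a) is the definition used in [12].

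**Lemma 2.1.2** *A solution $x$ is a cycle cut solution if either*

*(a) every non-singleton tight set is the union of two smaller tight sets, or*

*(b) $x$ is an extreme point of (1.1) with $2n-3$ support edges.*

**Proof:** For (a), let $S=A\cup B$ with $A$ and $B$ tight and smaller than $S$. Both $A-B$ and $B-A$ are non-empty, and
$$x(\delta(A-B))+x(\delta(B-A))\le x(\delta(A))+x(\delta(B))=4.$$
Thus $A-B$ is tight, and $S$ is the disjoint union of $A-B$ and $B$. Splitting in this way recursively, starting from $V-r$, gives a binary hierarchy.

For (b), we use the uncrossing theorem [4, 3]: an extreme point with $m$ support edges is determined by the cut equations of a laminar family of $m$ tight subsets of $V-r$. A laminar family of non-empty subsets of an $(n-1)$-element set has at most $2n-3$ members. Equality holds only when it contains the whole set and all singletons, and each non-singleton member has two children. ∎

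The proof also shows that no extreme point has more than $2n-3$ support edges.

## 2.2 Planarity of Euclidean Solutions

Williamson [19, Theorem 2.1.5] proves that some optimal solution of a Euclidean instance is planar. We need the conclusion for a given optimal solution. His exchange argument supplies this, and we include a short version of it in terms of cuts.

**Theorem 2.2.1 (after Williamson [19])** *Let the cities be distinct points in the plane with Euclidean costs, and let $x$ be an optimal solution. Suppose that no support edge, drawn as a segment, passes through a third city. Then $x$ is planar. In particular, every optimal solution is planar if no three cities are collinear.*

**Proof:** Suppose that two support segments meet other than at a common end. By hypothesis they are edges $ik$ and $jl$ that cross at a single interior point, so
$$c_{ij}+c_{kl}<c_{ik}+c_{jl}\qquad\text{and}\qquad c_{il}+c_{jk}<c_{ik}+c_{jl}.$$

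Move a small amount of weight from $ik$ and $jl$ to $ij$ and $kl$. This preserves degrees and lowers the cost. It decreases only those cuts that separate $\{i,j\}$ from $\{k,l\}$. Since $x$ is optimal, some tight set $S$ contains $i,j$ and avoids $k,l$.

Moving the weight to $il$ and $jk$ instead gives a tight set $T$ that contains $i,l$ and avoids $j,k$. Now $i\in S\cap T$ and $k\notin S\cup T$, and the edge $jl$ joins $S-T$ to $T-S$. Therefore
$$4=x(\delta(S))+x(\delta(T))\ge x(\delta(S\cap T))+x(\delta(S\cup T))+2x_{jl}>4,$$
a contradiction. ∎

# Chapter 3. Planar Cycle Cut Solutions

Throughout this chapter, $x$ is a planar solution with a binary hierarchy rooted at $r$, and $G$ is its support, drawn in the plane.

## 3.1 Circles in the Dual Graph

Let $G^*$ be the dual of $G$. We regard the dual edge $e^*$ as an interval of length $x_e$. Every cut of $G$ has at least two edges, so $G^*$ has no loops.

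The minimal cuts of a connected plane graph correspond exactly to the cycles of its dual [5, Section 4.6]. By Lemma 2.1.1, the cut of a tight set $S$ is minimal. It therefore corresponds to a cycle $C(S)$ of $G^*$, which is a circle of circumference 2. Distances on such a circle are always measured along the circle.

We now show that splitting $S$ amounts to joining two antipodal points of $C(S)$ by a path of length 1.

**Lemma 3.1.1** *Let $S$ have children $S_1$ and $S_2$. Let $P_1$, $P_2$ and $P_3$ consist of the duals of the edges in $\delta(S)\cap\delta(S_1)$, $\delta(S)\cap\delta(S_2)$ and $E_S$, respectively. Then $P_1,P_2,P_3$ are internally disjoint paths of length 1 with the same two ends, and*
$$C(S)=P_1\cup P_2,\qquad C(S_1)=P_1\cup P_3,\qquad C(S_2)=P_2\cup P_3.$$

**Proof:** The three equations follow from the definitions. Each of the three unions has length 2, so each $P_i$ has length 1.

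The sets $S_1$, $S_2$ and $V-S$ are connected. A cut that uses only edges between these sets cannot divide any of them, so it is $\delta(S)$, $\delta(S_1)$ or $\delta(S_2)$. Hence $P_1\cup P_2\cup P_3$ contains exactly three cycles.

The cycle $C(S_1)$ has an edge on $C(S)$ and an edge off it. It therefore contains a path that joins two distinct vertices of $C(S)$ and is otherwise disjoint from $C(S)$. Together with $C(S)$, this path forms three internally disjoint paths with common ends. That graph already has three cycles, so they are $C(S)$, $C(S_1)$ and $C(S_2)$. Its three paths are the sets of edges common to two of these cycles, namely $P_1$, $P_2$ and $P_3$. ∎

## 3.2 A Distribution That Survives Splitting

We will place random *marks* on $G^*$. A mark on $e^*$ will stand for one copy of $e$. The following distribution is the heart of the proof.

**Definition 3.2.1** *On a circle of circumference 2, the distribution $\mu$ places no marks with probability $1/9$. With probability $8/9$ it places two marks, chosen uniformly among the unordered pairs of points at distance at least $1/2$.*

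The unordered pairs at distance at least $1/2$ have total measure $\frac12\cdot2\cdot1=1$. Thus $\mu$ has density $8/9$ on these pairs. It is invariant under rotations and reflections, and the expected number of marks on an arc of length $\ell$ is $8\ell/9$.

Consider the three paths of Lemma 3.1.1. Give each a coordinate $u\in[-\frac12,\frac12]$ measuring length, with $u=-\frac12$ at the same common end of all three. A *far pair* on a path is a pair of its points whose coordinates differ by at least $1/2$.

Given no marks or two marks on $P_1\cup P_2$, we mark $P_3$ by the following **extension rule**.

- **(a)** If there is one mark on $P_1$, at $u_1$, and one on $P_2$, at $u_2$, place one mark on $P_3$ at $u_3=-u_1-u_2$.
- **(b)** If both marks lie on the same path, place no mark on $P_3$.
- **(c)** If there are no marks, place a uniformly random far pair on $P_3$.

**Lemma 3.2.2** *Suppose that the marks on $P_1\cup P_2$ have distribution $\mu$. Then the extension rule is well defined, and cases (a), (b) and (c) have probabilities $2/3$, $2/9$ and $1/9$. After the rule is applied, the marks on $P_1\cup P_3$ have distribution $\mu$, and so do the marks on $P_2\cup P_3$.*

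**Proof:** We first describe $\mu$ in coordinates. Points $u_1\in P_1$ and $u_2\in P_2$ divide the circle into arcs of lengths $1+u_1+u_2$ and $1-u_1-u_2$. Their distance is therefore at least $1/2$ exactly when $(u_1,u_2)$ lies in the hexagon
$$H=\left\{(u_1,u_2):\ |u_1|\le\tfrac12,\ |u_2|\le\tfrac12,\ |u_1+u_2|\le\tfrac12\right\}.$$
In particular, $u_3$ is a valid coordinate in case (a).

The area of $H$ is $3/4$, so case (a) has probability $\frac89\cdot\frac34=\frac23$. Two points on the same path are at distance at least $1/2$ exactly when they form a far pair. The unordered far pairs on one path have measure $1/8$, and hence probability $\frac89\cdot\frac18=\frac19$.

After the rule is applied, the marks on the three paths are thus distributed as follows.

| Probability | Marks |
|---|---|
| $2/3$ | one on each path, with $(u_1,u_2)$ uniform in $H$ and $u_1+u_2+u_3=0$ |
| $1/9$ | a uniform far pair on $P_1$, and no others |
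| $1/9$ | a uniform far pair on $P_2$, and no others |
| $1/9$ | a uniform far pair on $P_3$, and no others |

In the first row, $(u_1,u_2,u_3)$ is uniform on the intersection of the cube $[-\frac12,\frac12]^3$ with the plane $u_1+u_2+u_3=0$. This distribution is invariant under permutations of the coordinates. The whole table is therefore invariant under permutations of the three paths. Its restriction to $P_1\cup P_2$ is $\mu$, so its restriction to any two of the paths is $\mu$. ∎

The distribution $\mu$ has no preferred point on the circle. The lemma therefore applies wherever the ends of $P_3$ happen to fall, which is why we need no assumption on the values $x_e$.

## 3.3 Construction of the Tour

We can now prove our main theorem.

**Theorem 3.3.1** *Let $x$ be a planar cycle cut solution. There is a random walk multigraph $F$ on the support of $x$ in which each edge $e$ has expected multiplicity at most $\frac43x_e$. Consequently, $\mathcal{OPT}\le\frac43\,c\cdot x$ for all metric costs $c$. Given $x$ and a binary hierarchy, a tour within this bound can be found deterministically with $O(n^4)$ arithmetic operations.*

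**Proof:** We build $F$ in three steps.

1. Mark the circle $C(V-r)$ according to $\mu$. If it receives no marks, add to $F$ two copies of one edge $e\in\delta(r)$, chosen with probability $x_e/2$.
2. Visit the non-singleton members $S$ of the hierarchy, parents before children, and apply the extension rule to each. In case (b), also add to $F$ two copies of one edge $e\in E_S$, chosen with probability $x_e$. This is a valid distribution because $x(E_S)=1$.
3. For each mark on a dual edge $e^*$, add one copy of $e$ to $F$.

The doubled edges of steps 1 and 2 carry no marks.

Every edge of $\delta(S)$ lies in $\delta(r)$ or in $E_{S'}$ for a proper ancestor $S'$ of $S$. The marks on $C(S)$ are thus fixed before $S$ is visited and never change afterwards. By Lemma 3.2.2 and induction, they have distribution $\mu$ for every member $S$, including the singletons. With probability 1, no mark falls on a vertex of $G^*$.

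*Degrees.* For each node $v\ne r$, the circle $C(\{v\})$ has zero or two marks. The same holds for $C(\{r\})=C(V-r)$. Doubled edges do not affect parity, so every degree in $F$ is even.

*Connectivity.* In each of the cases (a), (b) and (c), the multigraph $F$ receives an edge of $E_S$, and this edge joins the two children of $S$. By induction from the singletons, every member of the hierarchy induces a connected subgraph of $F$. The root is attached to $V-r$ by the marks or by the doubled edge of step 1.

*Multiplicities.* Every dual edge lies on a circle whose marks have distribution $\mu$. The expected number of marks on $e^*$ is therefore $\frac89x_e$. Case (b) has probability $2/9$, so an edge $e\in E_S$ has expected multiplicity
$$\frac89x_e+2\cdot\frac29\,x_e=\frac43x_e .$$
An edge $e\in\delta(r)$ has expected multiplicity $\frac89x_e+2\cdot\frac19\cdot\frac{x_e}2=x_e$. Some outcome of $F$ thus costs at most $\frac43\,c\cdot x$, and it can be shortcut to a tour.

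*Algorithm.* Define a *state* of $S$ to be a multiset of zero or two edges of $\delta(S)$. Allow the following moves from a state of $S$.

- If the state is $\{e_1,e_2\}$, with $e_1\in\delta(S_1)$ and $e_2\in\delta(S_2)$, buy one edge $e\in E_S$. Give $S_i$ the state $\{e_i,e\}$.
- If both edges of the state meet the same child, buy two copies of an edge of $E_S$. Pass the state to that child, and give the other child the empty state.
- If the state is empty, buy two edges of $E_S$, possibly equal. Give this pair to both children as their state.

For the initial state of $V-r$, buy its two edges, or a doubled edge of $\delta(r)$ if the state is empty.

The arguments above for degrees and connectivity show that every sequence of moves produces a walk multigraph. Every outcome of $F$ arises in this way. Dynamic programming over the hierarchy finds a cheapest sequence. The support has $O(n)$ edges, so each of the $O(n)$ members has $O(n^2)$ states and $O(n^3)$ moves in total. ∎

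Combining the theorem with Lemma 2.1.2 and Theorem 2.2.1 gives the following.

**Corollary 3.3.4** *The inequality $\mathcal{OPT}\le\frac43\mathcal W$ holds in each of these cases.*

1. *The instance is metric, and some optimal solution is a planar cycle cut solution.*
2. *The instance is metric, and some optimal extreme point is planar and has $2n-3$ support edges.*
3. *The instance is Euclidean in the plane, no three cities are collinear, and some optimal solution is a cycle cut solution.*

## 3.4 Two Families of Examples

The first family is the familiar one behind the conjecture [14, 19]. It shows that Theorem 3.3.1 is tight.

Take three disjoint paths with $k\ge3$ nodes each, and give their edges value 1. Join their first nodes by a triangle, join their last nodes by another, and give these six edges value $1/2$. This solution is planar.

To obtain a binary hierarchy, take the first node of the first path as the root, and split off the other nodes of that path in order. Then separate the two remaining paths, and split off their nodes in order.

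Let the costs be shortest-path distances in the support, with each support edge of length 1. Then $c\cdot x=3k$. A tour expands to a walk multigraph of the same cost on the support. In it, all edges of one path have multiplicities of the same parity. Since cuts are even, this parity is even on at least one path. At most one edge of that path can be absent, so the path costs at least $2(k-2)$. Each of the other paths costs at least $k-1$. Thus $\mathcal{OPT}\ge4k-6$, and the factor 4/3 cannot be lowered.

The second family shows that the theorem reaches extreme points that are far from half-integral. Extreme points with large denominators go back to Boyd and Pulleyblank [3].

Let $k\ge3$. Take a path $w_1,\dots,w_{2k}$ and two more nodes $r$ and $t$. Assign

- value 1 to $rw_1$, to $tw_{2k}$, and to $w_{2j}w_{2j+1}$ for $1\le j<k$;
- value $1-1/k$ to $w_{2j-1}w_{2j}$ for $1\le j\le k$;
- value $1/k$ to the edges from $t$ to $w_1$ and to $w_2,w_4,\dots,w_{2k-2}$;
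- value $1/k$ to the edges from $r$ to $w_{2k}$ and to $w_3,w_5,\dots,w_{2k-1}$.

Every node has degree 2. Drawing $r$ above the path and $t$ below it shows that the support is planar.

Let $A_j=\{w_{2j},\dots,w_{2k},t\}$ for $1\le j\le k$. These sets and the pairs $\{w_{2j},w_{2j+1}\}$ have cuts of value 2. With $V-r$ and the singletons, they form a laminar family in which every non-singleton has two children.

For each non-singleton $S$ in the family, choose one edge $e\in E_S$, with probability $x_e$. The result is a spanning tree of $V-r$ that contains each edge of $G-r$ with probability $x_e$. Every non-empty $U\subseteq V-r$ therefore contains edges of total value at most $|U|-1$, and $x$ is feasible.

To see that $x$ is extreme, consider any solution $y$ on the same support for which all tight sets of $x$ are tight. It has the same edges of value 1. Put $p_j=1-y(w_{2j-1}w_{2j})$. The degree equations force the remaining edge at each of $w_{2j-1}$ and $w_{2j}$ to have value $p_j$. The degrees of $t$ and $r$ then give
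$$2p_1+\sum_{1<j<k}p_j\;=\;1\;=\;2p_k+\sum_{1<j<k}p_j .$$
For $1<j<k$ we have $y(\delta(A_j))=2-2p_j+2p_k$, so $p_j=p_k$. Hence every $p_j$ equals $1/k$, and $y=x$.

# Chapter 4. Planar Half-Integral Solutions

We now let $x$ be any planar half-integral solution, with any hierarchy.

In this chapter, $G$ denotes the plane multigraph with $2x_e$ copies of each edge $e$, and $E_S$ and $\delta(S)$ refer to edges of this multigraph. It is 4-regular and 4-edge-connected. Because all degrees are even, its faces can be shaded black and white so that every edge separates faces of opposite shades. Because it has no cut of size 2, two faces share at most one edge.

We will choose a random subgraph with even degrees and then double edges to connect it. The work lies in choosing the subgraph so that few edges must be doubled.

## 4.1 Ordering the Faces

Let $S$ be a non-singleton member of the hierarchy. Let $G_S$ be the connected plane multigraph obtained from $G[S]$ by shrinking each child to a point and discarding the edges inside the children. Its edge set is $E_S$.

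The connected set $V-S$ lies in a single face of $G[S]$, which we call $\omega$. All other faces of $G[S]$ are faces of $G$. Let $I_S$ consist of those that are not bounded entirely by edges inside one child. The faces of $G_S$ correspond to the members of $I_S\cup\{\omega\}$. Sets $I_S$ for different $S$ are disjoint, and no face incident to $r$ lies in any of them.

For $K\subseteq E_S$, let $\nu(K)$ be one less than the number of components of $G_S-K$. By planar duality, $\nu(K)$ is also the cycle rank of the corresponding edge set $K^*$ in the dual of $G_S$. That is, it is the number of edges of $K^*$ outside a maximal forest.

**Lemma 4.1.1** *For every $K\subseteq E_S$, we have $\nu(K)\le|K|/2$.*

**Proof:** Let $U_1,\dots,U_q$ be the subsets of $V$ that correspond to the components of $G_S-K$. Then
$$4q\le\sum_i|\delta(U_i)|\le2|K|+|\delta(S)|=2|K|+4. \qquad ∎$$

In particular, the dual of $G_S$ has no loops.

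**Lemma 4.1.2** *The faces of $G_S$ can be ordered, starting with $\omega$, so that each face shares at most three edges of $E_S$ with earlier faces.*

**Proof:** It suffices to find, in every non-empty $I\subseteq I_S$, a face with at most three dual edges to $I\cup\{\omega\}$. We can then put this face last and repeat.

Let $K^*$ be the set of dual edges with both ends in $I\cup\{\omega\}$. By Lemma 4.1.1, a maximal forest in $K^*$ has at least $|K|/2$ edges.

If some edge of $K^*$ meets $\omega$, then $|K|\le2|I|$, and the degrees of the faces of $I$ sum to at most $2|K|-1<4|I|$. Otherwise $|K|\le2(|I|-1)$, and the sum is again less than $4|I|$. In both cases some face of $I$ has degree at most 3. ∎

Fix such an order for each $S$. For $f\in I_S$, let $U(f)$ be the set of edges of $E_S$ that $f$ shares with earlier faces. These sets partition $E_S$.

We also choose one face $f_r$ incident to $r$, and let $U(f_r)$ consist of two edges at $r$ on its boundary.

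## 4.2 Two Colorings

Suppose that $U(f)$ is defined. The faces of $G$ across the edges of $U(f)$ from $f$ are distinct, and they all have the shade opposite to that of $f$. Declare these faces to be pairwise *rivals*.

**Lemma 4.2.1** *The faces of $G$ can be colored from $\{1,2,3,4\}$ so that rivals receive different colors.*

**Proof:** Rivals have the same shade, so we may treat the black and white faces separately.

Put a point in each black face, and join it to the midpoints of the edges of that face by disjoint spokes. Inside each white face $f$ for which $U(f)$ is defined, join the midpoints of the edges of $U(f)$ in pairs. There are at most three such midpoints, so this can be done without crossings.

Contracting the spokes gives a loopless plane multigraph in which the adjacent black faces are exactly the rivals. The Four Color Theorem [16] states that such a graph has a proper 4-coloring. The white faces are handled in the same way. ∎

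Now choose two independent, uniformly random two-element subsets of $\{1,2,3,4\}$, one for each shade. Set $\sigma(f)=1$ if the color of $f$ lies in the subset for its shade, and $\sigma(f)=0$ otherwise.

Let $O$ be the set of edges whose two faces have different values of $\sigma$. As we go around a node, $\sigma$ changes an even number of times. Every node therefore has even degree in $O$.

**Lemma 4.2.2** *Each edge lies in $O$ with probability $1/2$. Two given edges of a set $U(f)$ both lie outside $O$ with probability $1/6$. Three edges of $U(f)$ never all lie outside $O$.*

**Proof:** The bit $\sigma(f)$ is uniform, and it is independent of the values of $\sigma$ on the opposite shade. This gives the first claim.

Two rivals have the same value of $\sigma$ for two of the six subsets, and this value then equals $\sigma(f)$ with probability $1/2$. This gives the second claim.

Three pairwise rivals have three different colors, so they never have the same value of $\sigma$. ∎

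## 4.3 Restoring Connectivity

The next lemma bounds the expected number of components left by $O$, even when an arbitrary set of other edges is available for free. We need this uniformity to handle arbitrary costs.

**Lemma 4.3.1** *For every $K\subseteq E_S$, we have $\mathbf E[\nu(K-O)]\le|K|/8$. If $S$ is binary, then $\mathbf E[\nu(K-O)]\le|K|/12$.*

**Proof:** Build $K^*$ by adding the faces in the order of Lemma 4.1.2. When $f$ is added, the new edges are the duals of $K\cap U(f)$. Group them according to the component of the previously built part of $K^*$ that they lead to. A group of size $s$ raises the cycle rank by $s-1$. Hence $\nu(K)$ is the sum of $s-1$ over all groups. The groups do not depend on $O$.

Build $(K-O)^*$ in the same order. At every stage its components refine those of $K^*$. A group with $s'$ edges outside $O$ therefore contributes at most $\max(s'-1,0)$ to the cycle rank.

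By Lemma 4.2.2, the expectation of $\max(s'-1,0)$ is $0$, $1/6$ or $1/2$ when $s$ is $1$, $2$ or $3$, respectively. In each case it is at most $(s-1)/4$. Summing over the groups and applying Lemma 4.1.1, we obtain
$$\mathbf E[\nu(K-O)]\le\frac{\nu(K)}4\le\frac{|K|}8 .$$

If $S$ is binary, then $G_S$ consists of two parallel edges, and both belong to $U(f)$ for the one face $f\in I_S$. The value $\nu(K-O)$ is then zero unless $K=E_S$ and both edges lie outside $O$. For $K=E_S$, its expectation is $1/6=|K|/12$. ∎

**Theorem 4.3.2** *Let $x$ be a planar half-integral solution with a hierarchy. Let $D$ be the set of support edges that join different children of a member with three or more children. For all metric costs $c$,*
$$\mathcal{OPT}\le\frac43\sum_{e\notin D}c_ex_e+\frac32\sum_{e\in D}c_ex_e .$$

**Proof:** For each non-singleton member $S$, let $J_S\subseteq E_S$ be a cheapest set that connects $G_S$ together with $O\cap E_S$. Let $F$ consist of $O$ and two copies of every $J_S$. If $O$ has no edge at $r$, add two copies of the cheapest edge of $\delta(r)$.

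All degrees in $F$ are even. By induction over the hierarchy, $F$ is connected. It is therefore a walk multigraph.

For $t\ge0$, let $K_t=\{e\in E_S:c_e>t\}$. If $J_S$ is built by Kruskal's algorithm, it has exactly $\nu(K_t-O)$ edges of cost greater than $t$. By Lemma 4.3.1,
$$\mathbf E[c(J_S)]=\int_0^\infty\mathbf E[\nu(K_t-O)]\,dt\le\frac18\int_0^\infty|K_t|\,dt=\frac18\,c(E_S).$$
If $S$ is binary, the factor $1/8$ can be replaced by $1/12$.

The expected cost of $F$ on $E_S$ is thus at most $(\frac12+\frac28)\,c(E_S)=\frac34c(E_S)$ in general. For binary $S$ it is at most $(\frac12+\frac2{12})\,c(E_S)=\frac23c(E_S)$.

Applying Lemma 4.2.2 to $U(f_r)$, we see that $O$ misses $r$ with probability at most $1/6$. The expected cost on $\delta(r)$ is therefore at most $(\frac12+2\cdot\frac16\cdot\frac14)\,c(\delta(r))\le\frac23c(\delta(r))$.

Since $G$ has $2x_e$ copies of each edge $e$, adding these bounds proves the theorem. ∎

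**Corollary 4.3.3** *For every planar half-integral solution $x$ and all metric costs $c$,*
$$\mathcal{OPT}\le\frac43\sum_{x_e=1}c_ex_e+\frac32\sum_{x_e=1/2}c_ex_e .$$
*The factor $4/3$ cannot be lowered, even if $3/2$ is replaced by a larger constant.*

**Proof:** Choose any root $r$. The edges of value 1 within $V-r$ form disjoint paths. Fix a direction on each path. Its initial segments are tight, and together with $V-r$ and the singletons they form a hierarchy.

Every edge of value 1 either meets $r$ or joins the two children of an initial segment. None of these edges lies in $D$, so Theorem 4.3.2 gives the inequality.

In the first family of Section 3.4, the edges of value $1/2$ contribute only 3 to $c\cdot x$, while $\mathcal{OPT}/(c\cdot x)$ approaches at least $4/3$. This proves the last claim. ∎

By Theorem 2.2.1, the corollary applies to every half-integral optimal solution of a Euclidean instance in the plane with no three cities collinear. If the edges of value $1/2$ carry a fraction $\lambda$ of the cost of that solution, then $\mathcal{OPT}\le(\frac43+\frac\lambda6)\mathcal W$.

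# Chapter 5. Conclusions and Open Problems

Planarity does yield tight bounds for the Held-Karp heuristic, as proposed in [19]. It turns tight cuts into circles, and this removes half-integrality from the four-thirds theorem for cycle cuts. For half-integral solutions, it separates the parity requirements into two independent coloring problems.

The conjecture remains open for general planar solutions, and for general Euclidean instances. Our two proofs stop at specific places.

The method of Chapter 3 needs a rule for sets with three or more children. Can marks with distribution $\mu$ on the circle of such a set be extended so that every child also receives $\mu$, with the children connected at cost $4/3$? A positive answer would prove the conjecture for all planar solutions. By Williamson's theorem, it would then hold for all Euclidean instances in the plane.

In Chapter 4, the only loss comes from the groups of size three in Lemma 4.3.1. We charge each of them $1/2$, and an average charge of $1/3$ would give $4/3$ on every edge. Our estimate assumes that two edges of a group that lie outside $O$ always close a dual cycle. Can the faces be ordered so that this happens at most two thirds of the time?

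Finally, the question of [12] remains open for cycle cut solutions that are not planar. There the edges of a cut have no consistent circular order, and a different distribution seems to be needed.
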